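# Private Reporting Keeps Half of the Moments: Sharp Incrementality Frontiers under Segment-Heterogeneous Signal Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When signal loss varies across audience segments, certifying a campaign requires information about how its degraded lift is distributed over those segments. This paper asks how much of that distribution survives when the platform is free to design its privacy-preserving report. We consider $K$ segments and order $n\le K$ retained conversions. The main result identifies the smallest attainable compatibility fiber: it consists of the worlds that share the first $J$ moments of the segment conversion rates, for an explicit $J$. At a fixed privacy level, if the unprotected conversion log reveals $L$ moments, the best report reveals exactly $\lceil L/2\rceil$, and the noisy segment-by-segment report reveals $\lfloor L/2\rfloor$. One report on a random partition attains the optimum. Adaptive reweighting cannot improve on it, nor can any one-pass system with differentially private memory. Supporting results give the dependence on reporting noise and aggregation thresholds, and the exact limiting minimax error. When $n=K^{1-o(1)}$, private memory multiplies the minimax error for the lower certification endpoint by $2+o(1)$.

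## 1 Introduction

A lift test measures the conversions that a campaign caused. If the share of conversions reaching the measurement system differs across segments, the campaign total can mislead, because gains in well-measured segments may conceal larger losses in poorly measured ones. Ruling this out takes segment-level evidence, which reporting noise and aggregation thresholds are built to obscure.

Shekhar and Howard [1] attach to a given report its *compatibility fiber*, the set of clean worlds that could have produced it. A claim is certified, rejected or unresolved according to where this fiber lies relative to a business threshold. They compare reporting partitions through a Lipschitz heterogeneity penalty, which they estimate from the finest cells.

We let the report itself vary. **How small can any choice of report make the fiber, with no smoothness across segments assumed?**

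The answer is a number of moments. Table 1 gives the conversion volume at which each moment of the segment rates becomes visible.

**Table 1.** Order of $n$ needed at a fixed privacy level.

| Moment order | Raw log | Best private report | Finest noisy report |
|---|---|---|---|
| 2 | $K^{1/2}$ | $K^{2/3}$ | $K^{3/4}$ |
| 3 | $K^{2/3}$ | $K^{4/5}$ | $K^{5/6}$ |
| $j$ | $K^{1-1/j}$ | $K^{1-1/(2j-1)}$ | $K^{1-1/(2j)}$ |

Between consecutive thresholds, additional conversions leave the limiting fiber unchanged.

The paper makes three contributions. **First**, it determines the certification frontier optimized over reports, and attains it with a random partition. **Second**, it proves an indistinguishability bound for every number of matched moments. The bound covers adaptive and nonlinear systems and loses no logarithmic factor. **Third**, it derives exact minimax constants, including a factor of two for the cost of private memory.

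## 2 Related Work

**Advertising measurement under privacy constraints**: The fiber, the three-state decision and the signal-loss layers come from [1]. Aksu et al. [2] optimize summary reports for the accuracy of prescribed aggregates. Xu, Wang and Zhou [3] bound ranker comparisons from exact or private item counts. Our object is the set of claims that remain certifiable under the best release.

**Pan-private inference**: Private memory is the defining requirement of pan-privacy [4]. The closest earlier result is due to Amin, Joseph and Mao [5], who show that pure pan-private uniformity testing on $K$ symbols takes $\Theta(K^{2/3})$ samples. Their tester pools symbols at random, a technique known as domain compression [6]. We borrow that design, and the exponent $2/3$ in Table 1 is theirs. Shuffle-model counterparts, including $K^{3/4}$ upper bounds without pooling, appear in [7, 8]. The lower bounds in [5] and in Cheu and Ullman [9] control the interaction between a private state and the next observation. Our argument applies that idea to derivatives of arbitrary order. Issartel [10] uses moment matching under the stronger constraint of local privacy. To our knowledge, the optimal private thresholds for $j\ge3$, the resulting fiber and the factor of two are new.

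**Moment matching and polynomial approximation**: The raw-log exponents are classical [11, 12], as is the passage from matched moments to polynomial approximation [13, 14, 15]. We rederive the raw-log statements only as a benchmark. Duval [16] studies a related loss of information when a compound Poisson process is observed through long increments.

## 3 Problem Setup

A balanced randomized experiment covers $K$ segments of equal size. A conversion has type $i=(a,s)$, where $a\in\{0,1\}$ is the arm and $s$ is the segment.

**Assumption 1 (Rare conversions).** Retained conversions arrive during $[0,1)$ as independent Poisson processes with rates $\mu_i=\lambda\theta_{as}$. The scale $\lambda=n/K\le1$ is known, and $n\to\infty$. The pairs $\theta_s=(\theta_{0s},\theta_{1s})$ are arbitrary unknown points of a fixed square $\Theta=[\underline\theta,\overline\theta]^2$, where $\underline\theta>0$ and $R=\overline\theta-\underline\theta>0$.

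The *profile* of the experiment is $G_\theta=K^{-1}\sum_s\delta_{\theta_s}$. We also use this word for any probability measure on $\Theta$.

**Assumption 2 (Heterogeneous signal loss).** The clean value $\Delta_s$ of each segment may be any point of $[\phi_-(\theta_s),\phi_+(\theta_s)]$, for known continuous functions $\phi_-\le\phi_+$.

A clean world is a choice of all $(\theta_s,\Delta_s)$. The claim is that $\Delta=K^{-1}\sum_s\Delta_s$ exceeds a threshold $b$. A rule *errs* if it certifies a false claim or rejects a true one. It has *level* $\alpha$ if it errs with probability at most $\alpha$ in every clean world.

The main example is a retention rate $q_s\in[\underline q,\overline q]$, with $0<\underline q<\overline q$, that varies across segments but is shared by the two arms. Linkability loss has this form in [1]. Writing $D(\theta_s)=\theta_{1s}-\theta_{0s}$, the clean lift in units of $\lambda$ is $D(\theta_s)/q_s$. Hence
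$$
\phi_\mp=c_0D\mp c_1|D|,\qquad c_0=\tfrac12\big(\underline q^{-1}+\overline q^{-1}\big),\qquad c_1=\tfrac12\big(\underline q^{-1}-\overline q^{-1}\big).\tag{1}
$$
Assumption 2 also covers segment safety under arm-specific retention, with $\Delta_s$ equal to minus the segment's shortfall from a target lift.

## 4 Reporting Systems and Moment Fibers

We consider three classes of systems. Each has an effective noise scale $\tau\ge1$.

**Partition reports**: The platform chooses a public, possibly random, partition of the segments, independently of the data. A cell with at least $m$ segments releases its two arm totals, each with independent $N(0,\sigma^2)$ noise. Smaller cells are suppressed. This is the release of [1] with a threshold on row counts. Here $\tau=(\sigma^2+m\lambda)^{1/2}$.

**Adaptive summary reports**: Time is divided in advance into any finite number of batches. Before each batch, the platform chooses a matrix $W$ using earlier reports and public randomness. The matrix has one column per type, of Euclidean norm at most one. The batch releases $WN+\sigma Z$, where $N$ is its vector of conversion counts and $Z$ is standard Gaussian. Here $\tau=\sigma$.

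In both classes we assume $1\le\sigma=o(n)$ and $m\le K$, so that the campaign total is informative.

**Private-memory systems**: A *one-pass system* uses a random seed to map a stream $x$ to states $S_t(x)$, $t\in[0,1]$, and a report $\operatorname{Rep}(x)$. The state depends only on the seed and the past $x_{<t}$. For each fixed $x$, the conditional law of the report given $S_t(x)$ is a kernel $Q_t(\cdot\mid S_t(x),x_{\ge t})$. All maps are jointly measurable.

The system has *private memory* if every $S_t$ is $(\varepsilon,\delta)$-differentially private under adding or removing one conversion, with $\varepsilon$ fixed and $\delta\le n^{-1/2}$. Its computations and memory size are unrestricted. Here $\tau=1$.

**Moment fibers**: For a multi-index $\gamma$, let $M_\gamma(G)=\int y_0^{\gamma_0}y_1^{\gamma_1}\,G(dy)$. Define
$$
\mathcal F_J(G)=\{G':M_\gamma(G')=M_\gamma(G)\text{ for all }|\gamma|\le J\},
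$$
$$
\ell_J(G)=\min_{G'\in\mathcal F_J(G)}\int\phi_-\,dG',\qquad u_J(G)=\max_{G'\in\mathcal F_J(G)}\int\phi_+\,dG'.
$$
Let $E_J(\phi)$ be the uniform distance on $\Theta$ from $\phi$ to the polynomials of total degree at most $J$.

## 5 Certified Incrementality Bounds

### 5.1 Sharp frontier over all reports

Put $\eta=\lambda/\tau\le1$. For a fixed integer $J\ge1$, consider the regime
$$
(K\tau)^{\frac{2J-2}{2J-1}}\ll n\ll(K\tau)^{\frac{2J}{2J+1}}.\tag{2}
$$
Equivalently, $n\eta^{2J-2}\to\infty$ and $n\eta^{2J}\to0$.

**Theorem 5.1 (Optimal certification frontier).** *Fix any of the three classes and assume (2).*

1. *Algorithm 1, which uses one report from the class, errs with probability $o(1)$ uniformly over clean worlds. Suppose $G_\theta\to G$ weakly. With probability tending to one, it certifies if $\ell_J(G)>b$ and rejects if $u_J(G)<b$.*
2. *Let the $\theta_s$ be drawn independently from $G$, and take any level-$\alpha$ rule based on any system in the class. If $\ell_J(G)<b$, it certifies with probability at most $\alpha+o(1)$. If $u_J(G)>b$, it rejects with probability at most $\alpha+o(1)$.*
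3. *For every continuous $\phi$ on $\Theta$,*
$$
\inf_{\text{system}}\ \inf_{\widehat T}\ \sup_{\theta\in\Theta^K}\mathbb E\Big|\widehat T-\int\phi\,dG_\theta\Big|\longrightarrow E_J(\phi).
$$

The interval $(\ell_J(G),u_J(G))$ is therefore the unresolved region that no report in the class can remove. The next two results supply its two sides.

### 5.2 Sample complexity and privacy utility

**Proposition 5.2 (A random partition recovers $J$ moments).** *Under (2), the estimates in Algorithm 1 satisfy, uniformly over $\theta$,*
$$
\max_{1\le|\gamma|\le J}\big|\widehat M_\gamma-M_\gamma(G_\theta)\big|=O_P(\rho),\qquad \rho=\frac1{\sqrt n\,\eta^{J-1}}+\frac\tau n\to0 .
$$

Let $\mathbb P_G$ denote the law of the report when the $\theta_s$ are drawn independently from $G$.

**Theorem 5.3 (Lower bound for all systems).** *Let $J\ge1$ and $G_1\in\mathcal F_J(G_0)$. Every system in the three classes satisfies*
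$$
\mathrm{TV}(\mathbb P_{G_0},\mathbb P_{G_1})\le C\sqrt n\,\eta^J,\tag{3}
$$
*where $C$ depends only on $J,\Theta,\varepsilon$. Every private-memory system also satisfies*
$$
\mathrm{TV}(\mathbb P_{G_0},\mathbb P_{G_1})\le C'\sqrt n\,\frac{(C'\lambda)^J}{J!},\tag{4}
$$
*where $C'$ depends only on $\Theta,\varepsilon$.*

To separate these profiles, a system must respond jointly to $J+1$ conversions from one segment. A raw log contains order $K\lambda^{J+1}$ such coincidences. In a private system, the first $J$ of them are hidden in the state when the last one arrives. The responses to last arrivals are martingale increments, so they add in squares. This gives the scale $K\lambda^{2J+1}$.

### 5.3 Reporting granularity and the cost of privacy

The *raw log* releases the whole stream. The *finest report* releases all $2K$ counts without suppression, each with Gaussian or Laplace noise of fixed positive scale.

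**Theorem 5.4 (Half of the moments).** *Suppose $\tau=O(1)$ and $K^{1-1/L}\ll n\ll K^{1-1/(L+1)}$ for a fixed integer $L\ge2$. The three conclusions of Theorem 5.1 hold, using the appropriate moment estimates, with*

1. *$J=L$ for the raw log;*
2. *$J=\lceil L/2\rceil$ for each of the three classes;*
3. *$J=\lfloor L/2\rfloor$ for the finest report.*

When $L$ is odd, pooling segments at random reveals one more moment than reporting them separately. Also, an aggregation threshold does not change the frontier if the smallest releasable cell has a bounded expected number of conversions.

For the endpoint (1) and $J\ge1$, we have $E_J(\phi_-)=c_1Re_J$, where $e_J$ is the error of best degree-$J$ approximation to $|x|$ on $[-1,1]$. Substituting $x=D/R$ gives the upper bound, and restricting to the antidiagonal of $\Theta$ gives the lower bound. Bernstein [18] proved that $Je_J$ converges to a constant $\beta_*\approx0.280$. The last result lets the number of moments grow.

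**Theorem 5.5 (Private memory doubles the error).** *Suppose $n=K^{1-o(1)}$, and put $L_K=\log K/\log(\lambda^{-1}\log K)$. For $\phi_-$ in (1), the minimax mean absolute error for $\int\phi_-\,dG_\theta$ is*
$$
(1+o(1))\frac{\beta_*c_1R}{L_K}\quad\text{for the raw log},\qquad (2+o(1))\frac{\beta_*c_1R}{L_K}\quad\text{over private-memory systems}.
$$

The factor is the same for every fixed $\varepsilon>0$, and it is attained with $\delta=0$.

## 6 Certification Algorithm

Let $\mathsf s(\cdot,\cdot)$ denote the signed Stirling numbers of the first kind.

**Algorithm 1 (Certification from a random partition).**

1. Set $k=\lfloor n/(2\tau^2)\rfloor$ if $J\ge2$, and $k=1$ if $J=1$. Assign each segment $s$ independently to a uniform cell $h(s)\in\{1,\dots,k\}$.
2. For each cell $g$, release the pair of noisy arm totals $Y_g=T_g+\xi_g$. In the private-memory class, start each counter at an independent Laplace variable of scale $1/\varepsilon$. If a cell is suppressed, return Unresolved.
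3. If $J=1$, estimate the two first moments by $Y_1/n$. Otherwise, let $\widehat\kappa_\beta$ be the joint cumulants of the empirical distribution of $Y_1,\dots,Y_k$. Let $\chi_j$ be the $j$th cumulant of a Bernoulli$(1/k)$ variable, and set
$$
\widehat M_\gamma=\frac{1}{K\lambda^{|\gamma|}\chi_{|\gamma|}}\sum_{0\ne\beta\le\gamma}\mathsf s(\gamma_0,\beta_0)\,\mathsf s(\gamma_1,\beta_1)\,\big\{\widehat\kappa_\beta-\kappa_\beta(\xi_1)\big\}.
$$
4. Let $\widehat{\mathcal F}$ contain the profiles whose moments of degrees $1,\dots,J$ are within $\sqrt\rho$ of these estimates. If it is empty, return Unresolved.
5. Certify if $\min_{\widehat{\mathcal F}}\int\phi_-\,dG'>b$. Reject if $\max_{\widehat{\mathcal F}}\int\phi_+\,dG'\le b$. Otherwise return Unresolved.

The cell size makes sampling variance comparable to $\tau^2$. No metric on segments and no access to the finest cells is needed.

## 7 Worked Example

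Take $[\underline q,\overline q]=[0.4,0.6]$, one of the stress settings in [1], so that $c_0=25/12$ and $c_1=5/12$. Let $\Theta=[1,3]^2$, and let $G$ put equal mass on $(2,2)$ and $(1.8,2.2)$. Every $G'\in\mathcal F_1(G)$ has
$$
\int\phi_-\,dG'=\tfrac5{12}\Big(1-\int|D|\,dG'\Big).
$$
The comparison profiles below lie on the line $y_0+y_1=4$.

- One moment permits $D=\pm2$, so $\ell_1=-5/12$.
- Two moments force $\int|D|\,dG'\le\sqrt{0.08}$, with equality for $D=\pm\sqrt{0.08}$. Thus $\ell_2\approx0.299$.
- Three moments permit $D\in\{-0.2,0.2,0.6\}$ with weights $1/8,3/4,1/8$. Thus $\ell_3\le5/16$.
- Four moments determine $G$, because $(y_0+y_1-4)^2+D^2(D-0.4)^2$ has integral zero. Thus $\ell_4=1/3$.

Certifying $\Delta>0$ takes two moments, so the threshold for the best private report is $n\asymp K^{2/3}$. Certifying $\Delta>0.32$ takes four. The thresholds are then $K^{3/4}$ for the raw log, $K^{6/7}$ for the best private report and $K^{7/8}$ for the finest report.

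## 8 Discussion

An unresolved claim can have two causes. Retention ambiguity may leave it undecidable even when the profile is known. Alternatively, the profile may decide it while the first $J$ moments do not. In the second case, redesigning the report cannot help once the random partition is in use. The platform must collect more conversions, reduce $\tau$, or justify a model with fewer segments. By (2), the last two options act only through the product $K\tau$.

## 9 Limitations and Future Work

The results are asymptotic, and we have not evaluated the algorithm on data. They assume Poisson arrivals, segment rates within constant factors of one another, and privacy for single conversions. We do not determine the limiting power at the boundaries of (2).

The lower bound does not cover systems that query the same conversions repeatedly, or a curator who stores the log and protects only the output. The dependence on a growing $\sigma$ is proved only for Gaussian noise. Theorem 5.5 concerns private memory and makes no claim about the Gaussian classes.

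## 10 Conclusion

Optimizing over reports turns the compatibility fiber into a moment class. At a fixed privacy level, the best report keeps half of the moments visible in the raw log, rounded up, and a single random partition achieves this.

## Appendix A: Supporting Results and Proofs

Write $X$ for the random stream and $N_s$ for the pair of counts in segment $s$. Let $\partial_s^\gamma$ denote differentiation in $\theta_s$. For a conversion $z=(t,i)$, put $\nabla_zF(x)=F(x+z)-F(x)$.

**Lemma A.1 (Moment matching).** *For a smooth function $\Psi$ on $\Theta^K$, define*
$$
A_j=\sup_{\theta,\,|\gamma|=j}\sum_s|\partial_s^\gamma\Psi(\theta)|,\qquad B_j=\sup_{\theta,\,s,\,|\gamma|=j}|\partial_s^\gamma\Psi(\theta)|.
$$
*If $G_1\in\mathcal F_J(G_0)$ and $r>J$, then*
$$
\Big|\int\Psi\,d\big(G_1^{\otimes K}-G_0^{\otimes K}\big)\Big|\le2\sum_{j=J+1}^{r-1}\frac{(2R)^j}{j!}A_j+2\frac{(2R)^r}{r!}KB_r .
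$$

*Proof.* With $G_u=(1-u)G_0+uG_1$,
$$
\frac d{du}\int\Psi\,dG_u^{\otimes K}=\int\sum_s\int\Psi(\theta_{-s},y)\,(G_1-G_0)(dy)\;G_u^{\otimes K}(d\theta).
$$
Expand in $y$ around $\theta_s$ to degree $r-1$. Terms of degree at most $J$ integrate to zero against $G_1-G_0$. For the other terms and the remainder, use $|(y-\theta_s)^\gamma|\le R^{|\gamma|}$, the identity $\sum_{|\gamma|=j}1/\gamma!=2^j/j!$, and $|G_1-G_0|(\Theta)\le2$. Integrate over $u\in[0,1]$. ∎

**Lemma A.2 (Earlier conversions are hidden in the state).** *Every system in the three classes has the same report law as a one-pass system driven by rates $\mu_i=\lambda(\theta_i-d)$, for some $d\in\{0,\underline\theta/2\}$, with the following property. For every fixed stream $x$, time $t$, conversions $z_1,\dots,z_r$ before $t$, and measurable $|\psi|\le1$,*
$$
\big|\nabla_{z_1}\cdots\nabla_{z_r}\mathbb E\psi(S_t(x))\big|\le C_r\tau^{-r}\Big\{\big(\mathbb E\psi(S_t(x))^2\big)^{1/2}+n^{-1/2}\Big\}.\tag{5}
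$$
*The constant depends only on $r,\Theta,\varepsilon$. For private memory, one may take $C_r=(4e^\varepsilon)^r$.*

*Proof. Private memory.* Take $d=0$. The mixed difference has $2^r$ terms. By group privacy, each is at most $e^{r\varepsilon}(\mathbb E|\psi(S_t(x))|+r\delta)$ in absolute value. This gives (5).

For the other classes, let $p_x$ be the density of $S_t(x)$, conditionally on the public randomness. By Cauchy–Schwarz, it suffices to prove
$$
\mathbb E\Big[\big(\nabla_{z_1}\cdots\nabla_{z_r}p_x/p_x\big)^2(S_t(x))\Big]\le C_r^2\tau^{-2r}.\tag{6}
$$

*Adaptive summary reports.* Take $d=0$. Start each batch's accumulator at its noise value, and add a column of $W$ at each arrival. The state consists of the public randomness, the earlier reports and the current accumulator. Its density is a product of conditional Gaussian densities, one per batch.

Suppose $r'$ of the added conversions fall in a given batch, with columns $w_1,\dots,w_{r'}$. Including them with weights $u\in[0,1]^{r'}$ multiplies that conditional density by
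$$
\Lambda(u)=\exp\big(\langle v,Z\rangle-|v|^2/2\big),\qquad v=\sigma^{-1}\sum_lu_lw_l,
$$
where $Z$ is the standardized noise under $x$. Each added conversion enters only one factor of the density. Hence the ratio in (6) is the product over batches of
$$
\int_{[0,1]^{r'}}\partial_1\cdots\partial_{r'}\Lambda(u)\,du,
$$
with factor one when $r'=0$.

The integrand is $\sigma^{-r'}\Lambda(u)$ times a fixed polynomial in the quantities $\langle w_l,Z-v\rangle$ and $\langle w_l,w_{l'}\rangle$. Since $|w_l|\le1$ and $|v|\le r'$, its second moment given the earlier batches is at most $C(r')\sigma^{-2r'}$. Conditioning successively, from the last batch to the first, gives (6).

*Partition reports.* If $m\lambda\le\sigma^2$, the preceding case applies because $\tau\le\sqrt2\sigma$. Otherwise take $d=\underline\theta/2$. Split off from each arrival process an independent component with the known rate $\lambda d$. Let the system generate these components itself and load them into its counters at time zero. It keeps counters only for released cells and adds the Gaussian noise at the end. The report law is unchanged.

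Each counter now starts at an independent Poisson variable with mean $\nu\ge m\lambda d\ge\underline\theta\tau^2/4$. Let $\pi_\nu$ be its mass function. Taking $r'$ add-one differences gives $\partial_\nu^{r'}\pi_\nu$. Differentiating the identity $\sum\pi_{\nu+u}\pi_{\nu+u'}/\pi_\nu=e^{uu'/\nu}$ yields
$$
\sum(\partial_\nu^{r'}\pi_\nu)^2/\pi_\nu=r'!/\nu^{r'}.
$$
Multiplying over counters gives (6). If an added conversion falls in a suppressed cell, the mixed difference is zero. ∎

Fix a measurable function $f$ of the report with values in $[0,1]$. Put $F(x)=\mathbb Ef(\operatorname{Rep}(x))$ and $\Psi(\theta)=\mathbb E_\theta F(X)$. For $N\sim\mathrm{Poisson}(\mu)$ and bounded $H$, we have $\frac d{d\mu}\mathbb EH(N)=\mathbb E[H(N+1)-H(N)]$. Given the counts, arrival times are independent and uniform. Therefore, for $|\gamma|=j$,
$$
\partial_s^\gamma\Psi(\theta)=\lambda^j\int_{[0,1]^j}\mathbb E\,\nabla_{(t_1,i_1)}\cdots\nabla_{(t_j,i_j)}F(X)\,dt_1\cdots dt_j,\tag{7}
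$$
where $i_1,\dots,i_j$ lists each type $(a,s)$ exactly $\gamma_a$ times. In particular, $B_j\le(2\lambda)^j$ for any report, private or not.

**Lemma A.3 (The last conversion).** *For every system in the three classes and every $j\ge2$,*
$$
A_j\le\Big(1+\sqrt{2/\underline\theta}\Big)\,jC_{j-1}\sqrt n\,\eta^{j-1},\qquad KB_j\le2jC_{j-1}\,n\eta^{j-1}.
$$

*Proof.* Use the one-pass system of Lemma A.2, and fix $\theta$. Define the effect of one more arrival when the state is $S$:
$$
\psi_{t,i}(S)=\mathbb E\big[Q_tf\big(S,X_{\ge t}+(t,i)\big)-Q_tf\big(S,X_{\ge t}\big)\big].
$$
Then $|\psi_{t,i}|\le1$. The process $V_{t,i}=\psi_{t,i}(S_t(X))$ is predictable for the filtration generated by the seed and the arrivals.

We first show that
$$
\mathcal E:=\sum_i\mu_i\int_0^1\mathbb EV_{t,i}^2\,dt\le1.\tag{8}
$$
This is a form of the Clark–Ocone variance bound. The compensated integral $I=\sum_i\int V_{t,i}\,(X_i(dt)-\mu_i\,dt)$ has $\mathbb EI^2=\mathcal E$. The Mecke equation [17, Theorem 4.1] states that
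$$
\mathbb E\sum_{z\in X}H(z,X)=\int\mathbb EH(z,X+z)\,\mu(dz)
$$
for a Poisson process with finite intensity measure $\mu$ and bounded measurable $H$. Apply it conditionally on the seed. An arrival at time $t$ does not change $S_t$, so
$$
\mathbb E[f(\operatorname{Rep}(X))\,I]=\sum_i\mu_i\int_0^1\mathbb E\Big[V_{t,i}\big\{f(\operatorname{Rep}(X+(t,i)))-f(\operatorname{Rep}(X))\big\}\Big]dt.
$$
Condition on $(X,S_t(X))$ to replace $f$ by $Q_tf$. Then average over $X_{\ge t}$, which is independent of $S_t(X)$. The term in braces becomes $V_{t,i}$, so the right side equals $\mathcal E$. The left side is at most $\sqrt{\mathcal E}$, which proves (8).

Now split the integral (7) into $j$ regions according to which time is largest. On the region where $t_l=t$ is largest, all other added conversions precede $t$. By the one-pass property they affect the report only through $S_t$. The integrand therefore equals
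$$
\mathbb E_X\Big[\Big(\prod_{l'\ne l}\nabla_{(t_{l'},i_{l'})}\Big)\,\mathbb E_{\rm seed}\,\psi_{t,i_l}(S_t(X))\Big].
$$
By (5) and Jensen's inequality, its absolute value is at most $C_{j-1}\tau^{1-j}\{(\mathbb EV_{t,i_l}^2)^{1/2}+n^{-1/2}\}$. Put
$$
v_s=\max_a\Big(\int_0^1\mathbb EV_{t,(a,s)}^2\,dt\Big)^{1/2}\le1.
$$
Integrating over the $j$ regions gives
$$
|\partial_s^\gamma\Psi(\theta)|\le jC_{j-1}\,\lambda\eta^{j-1}\big(v_s+n^{-1/2}\big).
$$
This proves the bound on $KB_j$.

Every rate is at least $\lambda\underline\theta/2$, so (8) gives $\sum_sv_s^2\le2/(\lambda\underline\theta)$. By Cauchy–Schwarz, $\lambda\sum_sv_s\le\sqrt{2n/\underline\theta}$. Since $\lambda Kn^{-1/2}=\sqrt n$, the bound on $A_j$ follows. ∎

### A.1 Proof of Theorem 5.1

We use only two facts, supplied by Proposition 5.2 and Theorem 5.3:

- **(i)** Moments of degree at most $J$ can be estimated with error $O_P(\rho)$, uniformly in $\theta$, where $\rho\to0$.
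- **(ii)** $\mathrm{TV}(\mathbb P_{G_0},\mathbb P_{G_1})\to0$ whenever $G_1\in\mathcal F_J(G_0)$.

*Part 1.* By (i), $G_\theta\in\widehat{\mathcal F}$ with probability $1-o(1)$, uniformly in $\theta$. On this event the rule cannot err, and every member of $\widehat{\mathcal F}$ has its first $J$ moments within $2\sqrt\rho$ of those of $G_\theta$. If $G_\theta\to G$, every weak limit point of such profiles lies in $\mathcal F_J(G)$. By compactness, the minimum in step 5 is then at least $\ell_J(G)-o(1)$, and the maximum is at most $u_J(G)+o(1)$.

*Part 2.* Choose $G'\in\mathcal F_J(G)$ with $\int\phi_-\,dG'<b$. Draw the $\theta_s$ from $G'$ and set $\Delta_s=\phi_-(\theta_s)$. By the law of large numbers, the claim is false with probability $1-o(1)$. Certification thus has $\mathbb P_{G'}$-probability at most $\alpha+o(1)$, and (ii) transfers this bound to $\mathbb P_G$. The argument for rejection uses $\phi_+$ in the same way.

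*Part 3.* For the upper bound, take a best degree-$J$ polynomial approximation to $\phi$. Replace its monomials by their moment estimates and clip the result to the range of $\phi$. By (i) and boundedness, the risk is at most $E_J(\phi)+o(1)$.

For the lower bound, assume $E_J(\phi)>0$. The Hahn–Banach and Riesz theorems give a signed measure of norm one that annihilates polynomials of degree at most $J$ and integrates $\phi$ to $E_J(\phi)$. Twice its positive and negative parts are profiles $G_1,G_0$ with matching moments and $\int\phi\,d(G_1-G_0)=2E_J(\phi)$. Under either product prior, the target has standard deviation $O(K^{-1/2})$. Integrating the triangle inequality against the common part of the two report laws shows that every estimator has maximal risk at least
$$
E_J(\phi)\,\big\{1-\mathrm{TV}(\mathbb P_{G_0},\mathbb P_{G_1})\big\}-O(K^{-1/2}).\tag{9}
$$
The last constant depends only on $\|\phi\|_\infty$. Apply (ii). ∎

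### A.2 Proof of Proposition 5.2

We have $\tau/n\le\sigma/n+n^{-1/2}$ in the Gaussian classes, so $\rho\to0$. For $J=1$, the estimate $Y_1/n$ is unbiased with variance $O(1/n+\tau^2/n^2)$.

Let $J\ge2$. Then $k\asymp n/\tau^2\ge n\eta^{2J-2}\to\infty$. All bounds below are uniform in $\theta$.

*Suppression.* In the partition class, a cell contains on average $K/k\ge2\tau^2/\lambda\ge2\max(m,1/\eta)$ segments. By Chernoff's bound, some cell is suppressed with probability at most $ne^{-1/(4\eta)}$. This tends to zero because $n=o(\eta^{-2J})$. We may therefore analyze the unsuppressed totals.

*Identification.* For $w=(w_0,w_1)$ near zero,
$$
\log\mathbb E\prod_a(1+w_a)^{T_{ag}}=\sum_s\log\Big(1-\frac1k+\frac1k\,e^{\lambda\langle w,\theta_s\rangle}\Big).
$$
Apply $\partial_w^\gamma$ at zero. The right side gives $K\lambda^{|\gamma|}\chi_{|\gamma|}M_\gamma(G_\theta)$. The left side gives
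$$
\sum_{0\ne\beta\le\gamma}\mathsf s(\gamma_0,\beta_0)\,\mathsf s(\gamma_1,\beta_1)\,\kappa_\beta(T_g).
$$
Thus the formula in step 3 is exact if $\widehat\kappa_\beta$ is replaced by $\kappa_\beta(Y_1)$. Also, $\chi_j=(1+o(1))/k$.

*Fluctuations.* Put $U_g=(Y_g-\mathbb EY_g)/\tau$. Each mixed moment of $\mathbf 1\{h(s)=g\}N_s$ of positive degree is $O(\lambda/k)$, and hence so is each cumulant. Summing over $s$, each cumulant of $T_g$ is $O(n/k)=O(\tau^2)$. Since $\tau\ge1$, all fixed moments of $U_g$ are bounded.

Fix $1\le|\beta|\le J$ and let $H=k^{-1}\sum_gU_g^\beta$. This is a function of the independent inputs $(h(s),N_s)$ and $\xi_g$. The Efron–Stein inequality gives $\operatorname{Var}H\le\sum_l\mathbb E(H-H_l)^2$, where $H_l$ is any function that omits input $l$.

Setting $N_s=0$ changes $H$ by at most
$$
\frac C{k\tau}\big(1+|U'_{h(s)}|\big)^J(N_{0s}+N_{1s})^J,
$$
where $U'_g=U_g-\mathbf 1\{h(s)=g\}N_s/\tau$. The vectors $U'_g$ are independent of $(h(s),N_s)$ and have bounded moments. The mean square of the change is therefore $O(\lambda/(k\tau)^2)$. Setting $\xi_g=0$ gives a change with mean square $O(k^{-2})$. Hence
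$$
\operatorname{Var}H=O\Big(\frac{n}{k^2\tau^2}+\frac1k\Big)=O(1/k).
$$

Cumulants are fixed polynomials in moments. By their behavior under shifts and scaling, $\widehat\kappa_\beta-\kappa_\beta(Y_1)=O_P(\tau^{|\beta|}k^{-1/2})$. For $|\gamma|=j\le J$, we conclude that
$$
\widehat M_\gamma-M_\gamma(G_\theta)=O_P\Big(\frac{\tau^j\sqrt k}{K\lambda^j}\Big)=O_P\Big(\frac1{\sqrt n\,\eta^{j-1}}\Big).
$$
Since $\eta\le1$, this is $O_P(\rho)$. ∎

### A.3 Proof of Theorem 5.3

Total variation is the supremum over $0\le f\le1$ of the left side of Lemma A.1. Take $r=2J+1$ and apply Lemma A.3. Since $\eta\le1$,
$$
\mathrm{TV}\le C\big(\sqrt n\,\eta^J+n\eta^{2J}\big).
$$
The second term in parentheses is the square of the first, and $\mathrm{TV}\le1$. This proves (3).

For private memory, $\eta=\lambda$ and $C_{j-1}=(4e^\varepsilon)^{j-1}$. The remainder in Lemma A.1 vanishes as $r\to\infty$. What remains is
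$$
\mathrm{TV}\le4R\Big(1+\sqrt{2/\underline\theta}\Big)\sqrt n\,\sum_{l\ge J}\frac{(8Re^\varepsilon\lambda)^l}{l!}.
$$
Now (4) follows from $\sum_{l\ge J}x^l/l!\le e^xx^J/J!$ and $\lambda\le1$. ∎

### A.4 Proof of Theorem 5.4

The hypothesis says that $K\lambda^L\to\infty$ and $K\lambda^{L+1}\to0$.

*The three classes.* We have $n\eta^{2j}\asymp K\lambda^{2j+1}$. For $J=\lceil L/2\rceil$, the inequalities $2J-1\le L<2J+1$ give (2).

For the other two reports, we verify facts (i) and (ii) of Section A.1.

*Raw log.* Let $(y)_l$ be the falling factorial. If $N$ is Poisson with mean $\mu\le\lambda\overline\theta$ and $l\ge1$, then $\mathbb E(N)_l=\mu^l$ and
$$
\mathbb E(N)_l^2=\sum_{u=0}^l\binom lu^2u!\,\mu^{2l-u}\le(Cl\lambda)^l.
$$
For $|\gamma|=j$, the estimate $K^{-1}\lambda^{-j}\sum_s\prod_a(N_{as})_{\gamma_a}$ is therefore unbiased for $M_\gamma(G_\theta)$, with
$$
\operatorname{Var}\widehat M_\gamma\le K^{-1}(Cj/\lambda)^j.\tag{10}
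$$
Lemma A.1, with $r=J+1$ and $B_r\le(2\lambda)^r$, gives
$$
\mathrm{TV}\le\frac{2K(4R\lambda)^{J+1}}{(J+1)!}.\tag{11}
$$
Both facts hold for $J=L$.

*Finest report.* Averaging over the noise acts on polynomials by a unitriangular matrix. So there are polynomials $P_l$ with $\mathbb EP_l(y+\xi)=(y)_l$. Replace $(N_{as})_l$ by $P_l(Y_{as})$ in the raw-log estimate. The result is unbiased with variance $O(K^{-1}\lambda^{-2j})$. This gives (i) when $2J\le L$.

For (ii), let $\varphi$ be the density of a segment's noise pair, and let $p_{\theta_s}(y)=\mathbb E\varphi(y-N_s)$. Then $\partial_s^\gamma\Psi=\mathbb E[fH_s]$, where
$$
H_s=\frac{\partial^\gamma p_{\theta_s}(Y_s)}{p_{\theta_s}(Y_s)}=\lambda^j\,\mathbb E\Big[\frac{\nabla^\gamma\varphi}{\varphi}(\xi_s)\,\Big|\,Y_s\Big].
$$
Here $\nabla^\gamma$ takes $\gamma_a$ unit-shift differences in coordinate $a$. The $H_s$ are independent and centered. For either noise law, their variances are $O(\lambda^{2j})$. Bessel's inequality gives $\sum_s(\partial_s^\gamma\Psi)^2=O(\lambda^{2j})$, so $A_j=O(\sqrt K\lambda^j)$. Lemma A.1 with $r=2J+2$ yields
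$$
\mathrm{TV}=O\big(\sqrt K\lambda^{J+1}+K\lambda^{2J+2}\big).
$$
This tends to zero when $2J+2>L$. Both facts hold for $J=\lfloor L/2\rfloor$. ∎

### A.5 Proof of Theorem 5.5

Since $\lambda=K^{-o(1)}\le1$, we have $L_K\to\infty$ and $L_K=O(\log K)$. Fix $c>0$ and put $J=\lfloor cL_K\rfloor$. With $w=\log(\lambda^{-1}\log K)$, we have $\log(J/\lambda)=w-\log w+O(1)$. Hence, for every constant $C>0$,
$$
(CJ/\lambda)^J=K^{c+o(1)}.\tag{12}
$$
By Bernstein's theorem, $E_J(\phi_-)=(1+o(1))\beta_*c_1R/(cL_K)$.

*Lower bounds.* Use $J!\ge(J/e)^J$ and (12). For the raw log, (11) gives $\mathrm{TV}\le K^{1-c+o(1)}$. For private memory, (4) and $n\le K$ give $\mathrm{TV}\le K^{1/2-c+o(1)}$. Both bounds are uniform over moment-matching pairs. By (9), the risk is at least $(1-o(1))E_J(\phi_-)$ for every $c>1$ in the first case, and for every $c>1/2$ in the second.

*Upper bounds.* Let $p_J$ be the best degree-$J$ approximation to $|x|$ on $[-1,1]$. It is bounded by $2$ there, so its Chebyshev coefficients are bounded by $4$. The $l$th Chebyshev polynomial has absolute coefficient sum at most $3^l$. Thus the polynomial $c_0D-c_1R\,p_J(D/R)$ has absolute coefficient sum at most $C^J$. Replace its monomials by unbiased moment estimates. The bias is at most $E_J(\phi_-)$.

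For the raw log, (10) and (12) bound the standard deviation by $K^{(c-1)/2+o(1)}$. This is $o(1/J)$ if $c<1$.

For private memory, keep one counter per type and start each at a Laplace variable of scale $1/\varepsilon$. Every state is then $(\varepsilon,0)$-private. The polynomials of Section A.4 are
$$
P_l(y)=(y)_l-\varepsilon^{-2}\frac{d^2}{dy^2}(y)_l,\qquad\text{so}\qquad |P_l(y)|\le(1+\varepsilon^{-2})(|y|+l)^l.
$$
The noisy counts have uniformly subexponential tails, so $\mathbb EP_l(Y_{as})^2\le(Cl)^{2l}$ for $l\ge1$. It follows that $\operatorname{Var}\widehat M_\gamma\le K^{-1}(CJ/\lambda)^{2J}$ for $|\gamma|\le J$. By (12), the standard deviation of the estimate is at most $K^{c-1/2+o(1)}$. This is $o(1/J)$ if $c<1/2$.

Let $c\to1$ from both sides for the raw log, and $c\to1/2$ from both sides for private memory. This gives the two stated constants. ∎
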